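\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Gapless single-copy tomography and one-run recovery\\ for tensor problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum algorithm of Fontana \textit{et al.}\ for tensor PCA and planted kXOR prepares a high-energy state of the Kikuchi Hamiltonian at great expense, and recovers the spike by preparing it many times. We ask what can be read from the first copy. Near-optimal single-copy tomography is known for unique, gapped ground states, but here the state is only known to lie in an energy window. We show that neither a gap nor uniqueness is needed. Given one copy of a state in an energy window of an arbitrary Hamiltonian, our algorithm outputs a chosen $D$-dimensional marginal of \emph{some} state in the window enlarged by $\Delta$, to operator-norm error $\delta$. It makes $O\big(\frac{D}{\delta\Delta}\,\mathrm{polylog}\frac1\delta\big)$ calls to the Hamiltonian. Up to the factor $\mathrm{polylog}\frac1\delta$, this is optimal even for gapped ground states. For tensors of dimension $n$ at a constant noise rate, it follows that one run of the detection circuit and $O(n)$ further calls give exact recovery, so the overhead of recovery becomes additive instead of multiplicative. This includes asymmetric tensors, for which Fontana \textit{et al.}\ left recovery open. Measuring copies without calling the Hamiltonian requires $\Omega(n/\ell)$ runs at Kikuchi level $\ell$.
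\end{abstract}

\section{Introduction}
\subsection{Motivation}
Quantum algorithms for spiked tensors~\cite{hastings,sokb,fontana} prepare a state of $\ell$ particles on $n$ modes whose energy exceeds a threshold. The Hamiltonian is the Kikuchi matrix $\KC$ of the tensor. In the algorithm of Fontana \textit{et al.}~\cite{fontana}, the preparation takes $\tilde O(n^{\ell/4})$ calls to a block encoding of $\KC$, and its success settles the detection problem. To recover the spike they estimate the $n\times n$ \emph{voting matrix} of the state, which multiplies the whole cost by $n$. They raise the possibility that randomized linear algebra could reduce this to a constant number of runs.

One copy carries at most $\log_2\binom n\ell$ bits and the spike has $n$, so at first sight a single run is far too little. However, the copy comes with a Hamiltonian. Moreover, recovery does not need the voting matrix of the state that was prepared: that of any high-energy state will do. This suggests a problem that makes sense for every Hamiltonian.

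\begin{quote}
\textbf{Window readout.} Given one copy of a state in an energy window, and access to the Hamiltonian, output a marginal of some state in a slightly larger window.
\end{quote}
Allowing a different state is unavoidable, as the zero Hamiltonian shows. If all states in the larger window have nearly the same marginal, the problem is ordinary tomography of that marginal. We obtain the following results:
\begin{itemize}
\item Window readout is \textbf{no more expensive without a gap} than with one, up to logarithms of the accuracy. The energy tolerance takes the place of the gap.
\item \textbf{One run} of the quantum Kikuchi algorithm suffices for exact recovery, for symmetric and for \textbf{asymmetric} tensors.
\item There are \textbf{matching black-box lower bounds}, both in general and for the random tensors of~\cite{fontana}.
\end{itemize}

\subsection{Single-copy tomography}
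The protective measurement of Aharonov and Vaidman~\cite{av} reads an expectation value from one copy of a gapped eigenstate by coupling it weakly to a pointer. Farhi \textit{et al.}~\cite{farhi} gave algorithms for this task based on state restoration and on Marriott--Watrous rewinding~\cite{mw}. Chen and King~\cite{ck} filter the observable in energy, and read it to error $\delta$ in time $\tilde O(1/(\delta\Delta))$ for a unique ground state with gap $\Delta$. Wada and Yoshioka~\cite{wy} treat full tomography under the same assumption (Section~\ref{sec:wy}). For Gibbs states, Chen and Gily\'en~\cite{cg} give measurements that preserve the state on average and estimate many observables from few copies.

One earlier tool needs no gap. The state repair procedure of Chiesa, Ma, Spooner and Zhandry~\cite{cmsz} nearly restores the value of an approximately projective measurement after another measurement has disturbed it. Alternating it with ordinary tomography is a route to window readout at polynomial cost, and we do not claim polynomial cost alone as new. Its guarantee charges each repair separately against the energy tolerance. Thus $K$ repairs each need energy resolution $\Delta/K$ or finer, and the resulting bound is at least quadratic in $K$. In our algorithm the disturbance of the energy does not accumulate.

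\subsection{The Kikuchi method and recovery}
Wein, El Alaoui and Moore~\cite{wem} recover the spike of a dense tensor from the voting matrix of the top Kikuchi eigenvector. Hastings~\cite{hastings} uses the one-particle density matrix of any high-energy state, and gave the first quantum speedup. Schmidhuber \textit{et al.}~\cite{sokb} extended quantum detection to planted kXOR. Fontana \textit{et al.}~\cite{fontana} give a qubit encoding with explicit circuits, and analyze recovery for sparse symmetric tensors. For asymmetric tensors they analyze detection and support recovery by numerics.

More recently, Schmidhuber and Hastings~\cite{sh} proved quantum recovery for planted kXOR at every arity, with no logarithmic loss in the number of clauses. They use a normalized Kikuchi matrix and also round a one-particle state. In their gate count a polynomial in $n$ still multiplies the exponential cost of preparation. We keep the unnormalized matrices of~\cite{fontana}, and with them a factor $\log n$ in the number of clauses. Our concern is the readout, and we do not change the cost of preparing the first copy.

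\subsection{Summary of contributions}
\paragraph{Readout without a gap}
Theorem~\ref{thm:main} solves window readout for any family of observables and any norm. For a $D$-dimensional marginal the cost is $O(D/(\delta\Delta))$, times a polylogarithm of the accuracy and the failure probability (Corollary~\ref{cor:marg}). This number of calls is independent of the size of the system, and the system is returned inside the enlarged window.

We couple all observables to pointers at once and leave the Hamiltonian on. Energy conservation confines the system to the window for all times. Within the window its state may change completely, so the usual analysis by phase kickback on an eigenstate is unavailable. We show instead that the distribution of the pointers is transported by a velocity field, and that this velocity is, up to a small average error, the marginal of a state in the window. Such marginals form a convex set, so the average velocity is close to one as well.

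Several ingredients are borrowed. Reading many parameters with one Fourier transform comes from gradient estimation~\cite{jordan,huggins}, and its use with random matrices for tomography from~\cite{acgn}. The Gaussian filter is the one used in~\cite{ck}, and our energy estimate follows the method of Arad, Kuwahara and Landau~\cite{akl}. Without a Hamiltonian, the transport statement corresponds to the known fact that the joint Wigner distribution of several observables is supported on their joint numerical range~\cite{sw}.

\paragraph{Recovery from one run}
Theorem~\ref{thm:rec} recovers all factors of a symmetric or asymmetric spike from one copy of any high-energy state. At a constant noise rate, the number of calls to $\KC$ falls from $n\cdot\tilde O(n^{\ell/4})$ to $\tilde O(n^{\ell/4})+O(n)$. The additional gates are bounded by a polynomial in $n$ whose degree does not depend on $\ell$. The price is a pointer register of $O(n^2\log n)$ qubits.

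\paragraph{Lower bounds}
Theorem~\ref{thm:lb} shows that window readout needs $\Omega(D/(\delta\Delta))$ calls. Theorem~\ref{thm:lbtensor} shows that a black-box readout of the spike from $P$ copies and $Q$ calls needs $P\ell+Q=\Omega(n)$. In particular, for $\ell=o(n)$, no sketch of the voting matrix measured from a constant number of copies alone yields a vector of constant correlation with the spike.

\subsection{Gapped ground states: Wada and Yoshioka~\cite{wy}}\label{sec:wy}
The closest result to ours learns a unique $D$-dimensional ground state with gap $\Delta$, to trace distance $\delta$, from $P$ copies. It uses sequential evolution time $\tilde O\big(\Delta^{-1}(D/(P\delta)+1)\big)$, reads the entries of a matrix together, and returns the copies nearly intact. Corollary~\ref{cor:marg} contains the case $P=1$: take a window holding one eigenvector and let the marginal be the entire state. Our result also applies when the window holds exponentially many levels and no gap separates it from the rest of the spectrum. This is the generality that the Kikuchi algorithm requires, since it promises only an energy above a threshold.

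\section{Quantum algorithm}
\subsection{Notation and standard tools}
All systems are finite-dimensional. Let $H$ be Hermitian with $\|H\|\le1$, given by a block encoding $U_H$. A \emph{call} is a use of $U_H$ or its inverse, possibly controlled. A state \emph{has energy in $I$} if it is supported on the range of the spectral projector $\one(H\in I)$. We put $I_\Delta=I+[-\Delta,\Delta]$.

Let $O_1,\dots,O_d$ be Hermitian operators of norm at most one, and define
\[
J(y)=\sum_a y_aO_a\quad(y\in\R^d),\qquad \mu(X)=(\Tr XO_a)_{a\le d},\qquad
\CC(I)=\{\mu(\sigma):\sigma\text{ has energy in }I\}.
\]
Mixed states are allowed, so $\CC(I)$ is compact and convex. Errors and distances are measured in any norm $|\cdot|$ on $\R^d$ such that $|\mu(\sigma)|\le1$ for all states. Then $|\mu(X)|\le\|X\|_1$ for Hermitian $X$. With $g$ a standard Gaussian vector, fix $w_1,w_2\ge1$ such that
\[
\E\|J(g)\|\le w_1,\qquad \E|g|\le w_2 .
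\]

We use three standard facts.
\begin{itemize}
\item \textbf{Block encodings}~\cite{gslw}. Let $A$ be Hermitian and block-encoded. If $f$ is a real polynomial bounded by $1/2$ on $[-1,1]$, then $f(A)$ can be block-encoded with $O(\deg f)$ calls. The operator $e^{-itA}$ can be block-encoded to error $\eta$ with $O(|t|+\log(1/\eta))$ calls. Products and convex combinations of block-encoded operators can be block-encoded. If $\|A\|\le1/2$, an encoding of $A/\alpha$ can be amplified to one of $A$, with error $\eta$, using $O(\alpha\log(\alpha/\eta))$ calls.
\item \textbf{Davis--Kahan inequality}~\cite[Thm.~VII.3.1]{bhatia}. For Hermitian $A,B$, real $a$ and $h>0$,
\begin{equation}\label{eq:dk}
\|\one(A<a-h)\,\one(B\ge a)\|\le\|A-B\|/h .
\end{equation}
\item \textbf{Gaussian concentration.} A seminorm $F$ on $\R^d$ is Lipschitz with constant at most $\sqrt{\pi/2}\,\E F(g)$, by Jensen's inequality. Hence, for $L\ge1$,
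\begin{equation}\label{eq:gauss}
\Pr\big[F(g)>4\sqrt L\,\E F(g)\big]\le e^{-2L}.
\end{equation}
\end{itemize}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Let $I$ be an interval and $\Delta,\delta,\beta\in(0,1/2]$. There is a quantum algorithm that takes one copy of any state with energy in $I$, makes
\[
O\Big(\frac{w_1w_2}{\delta\Delta}\log^{5/2}\frac1{\delta\beta}\Big)
\]
calls to $U_H$, and outputs $\hat\mu$ such that $\dist(\hat\mu,\CC(I_\Delta))\le\delta$ with probability at least $1-\beta$. The final state of the system, averaged over outcomes, has weight at least $1-\beta$ on energies in $I_\Delta$. The number of other gates, and of uses of block encodings of the $O_a$, is polynomial in $d,w_1,w_2,1/\delta,1/\Delta,1/\beta$ and the number of qubits.
\end{theorem}

\begin{corollary}\label{cor:marg}
Let $\NC$ be a channel from the system to $\mathbb C^D$. From one copy of a state with energy in $I$, and $O\big(\frac{D}{\delta\Delta}\log^{5/2}\frac1{\delta\beta}\big)$ calls, one obtains a Hermitian matrix $M$ with the following property. With probability at least $1-\beta$, some state $\sigma$ with energy in $I_\Delta$ satisfies $\|M-\NC(\sigma)\|\le\delta$.
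\end{corollary}
\begin{proof}
Identify $\R^{D^2}$ with the Hermitian matrices through a Hilbert--Schmidt orthonormal basis $(B_a)$. Let $|\cdot|$ be the operator norm and $O_a=\NC^*(B_a)$. Then $\mu=\NC$, and $J=\NC^*$ does not increase the operator norm. The vector $g$ is a GUE matrix, of expected norm $O(\sqrt D)$. So we may take $w_1,w_2=O(\sqrt D)$.
\end{proof}

For $d$ arbitrary observables on $b$ qubits and the maximum norm, one may take $w_1=O(\sqrt{db})$~\cite{tropp} and $w_2=O(\sqrt{\log 2d})$. The bounds also hold for controlled evolution time in place of calls. Indeed, $e^{\pm iH}$ gives a block encoding of $\sin H$, and the sine is bi-Lipschitz on $[-1,1]$.

\subsection{Overview of algorithm}\label{sec:alg}
The parameters are
\[
\eta=\frac{\delta\beta}{100},\qquad L=\ln\frac1\eta,\qquad \tau=16L,\qquad
\epsilon=\frac1{128\sqrt L\,w_1},\qquad R=256Lw_1w_2,\qquad t_*=\frac{2R}{\delta}.
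\]

\paragraph{Rescaling the window}
The function $\chi(x)=\frac38\big(1-2\min\{1,\dist(x,I)/\Delta\}\big)$ is $O(1/\Delta)$-Lipschitz. By Jackson's theorem there is a real polynomial $f$ of degree $O(1/\Delta)$ with $|f-\chi|<1/8$ on $[-1,1]$. Set
\[
G=f(H),\qquad \Pi=\one(G\ge-1/4).
\]
Then $\|G\|\le1/2$, the input is supported on $G\ge1/4$, and every state in the range of $\Pi$ has energy in $I_\Delta$.

\paragraph{Filtering the observables}
Let
\[
\Phi_0(X)=\E\,e^{isG}Xe^{-isG},\qquad s\text{ Gaussian with mean }0\text{ and variance }\tau^2 .
\]
The circuit uses a map $\Phi(X)=\E A_s^\dagger XA_s$, with contractions $A_s$, that satisfies
\begin{equation}\label{eq:filter}
\|\Phi(X)-\Phi_0(X)\|\le\eta\|X\|\quad\text{for all }X.
\end{equation}
It is built in Appendix~\ref{app:filter}.

\paragraph{The measurement}
We describe the algorithm with a continuous pointer $y\in\R^d$, and make the pointer finite in Appendix~\ref{app:pointer}.
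\begin{enumerate}
\item Prepare the pointer in the normalized state $\phi(y)\propto\exp(-\|y\|_2^2/4\epsilon^2)$.
\item Controlled on $y$, evolve the system for time $t_*$ under $G_y=G+\Phi(J(y))$.
\item Measure the variable $p$ conjugate to $y$, and output $\hat\mu=p/t_*$.
\end{enumerate}

\section{Analysis of the readout}
By linearity we may take the input to be a pure state $\psi$. The joint state at time $t$, in the two bases of the pointer, is
\[
\Psi_t(y)=\phi(y)\,e^{-itG_y}\psi,\qquad
\widehat\Psi_t(p)=(2\pi)^{-d/2}\int e^{ip\cdot y}\,\Psi_t(y)\,dy .
\]
By Duhamel's formula, each $y$-derivative of $e^{-itG_y}$ is bounded uniformly in $y$ and $t\in[0,t_*]$. So both functions are of Schwartz class. Initially $y$ is distributed as $\epsilon g$, and $p$ as $g/(2\epsilon)$. Equation~\eqref{eq:gauss} gives
\begin{equation}\label{eq:tails}
\Pr\big[\|J(y)\|>1/32\big]\le\eta^2,\qquad \Pr\big[|p|>R\text{ at time }0\big]\le\eta^2 .
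\end{equation}

\subsection{The system stays in the window}
\begin{proposition}\label{prop:leak}
For every $t$, we have $\int\|(1-\Pi)\Psi_t(y)\|^2\,dy\le(4\eta)^2$.
\end{proposition}
\begin{proof}
Fix $y$ such that $V=J(y)$ has norm at most $1/32$, and let $G'=G+\Phi_0(V)$. In an eigenbasis of $G$, the map $\Phi_0$ multiplies an entry with energy difference $\omega$ by $e^{-\tau^2\omega^2/2}$. Completing the square gives, for real $u$,
\[
e^{uG}\Phi_0(V)e^{-uG}=e^{u^2/2\tau^2}\;\E\big[e^{-isu/\tau^2}e^{isG}Ve^{-isG}\big].
\]
For $|u|\le\tau$ this has norm at most $2\|V\|\le1/16$. The operator $Y(u)=e^{-uG}e^{uG'}$ satisfies $Y'=e^{-uG}\Phi_0(V)e^{uG}\,Y$. By Gr\"onwall's inequality, $Y(\tau)$ and its inverse have norm at most $e^{\tau/16}$. Insert $1=e^{\tau G}Y(\tau)e^{-\tau G'}$ between the projectors below to get, for every $a$,
\[
\big\|\one(G<a-\tfrac18)\,\one(G'\ge a)\big\|\le e^{\tau(a-1/8)}\,e^{\tau/16}\,e^{-\tau a}=\eta .
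\]
Using $Y(\tau)^{-1}$ gives the same bound with $G$ and $G'$ exchanged. For the pair $G',G_y$, in either order, \eqref{eq:dk} and \eqref{eq:filter} give the corresponding bound $8\eta\|V\|\le\eta/4$.

Now follow $\psi$ through the spectral subspaces
\[
G\ge\tfrac14\ \longrightarrow\ G'\ge\tfrac18\ \longrightarrow\ G_y\ge0\ \longrightarrow\ G'\ge-\tfrac18\ \longrightarrow\ G\ge-\tfrac14 ,
\]
applying $e^{-itG_y}$ in the middle subspace, which it preserves. The four projections discard vectors of norm at most $\eta,\eta/4,\eta/4,\eta$. Therefore $\|(1-\Pi)e^{-itG_y}\psi\|\le3\eta$. By \eqref{eq:tails}, the integral is at most $9\eta^2+\eta^2$.
\end{proof}

\subsection{The motion of the pointer}
Write $\CC=\CC(I_\Delta)$.

\begin{proposition}\label{prop:flow}
The outcome at time $t_*$ satisfies $\Pr[\dist(p/t_*,\CC)\ge\delta]\le\eta^2+18\eta/\delta$.
\end{proposition}
\begin{proof}
The Fourier transform turns multiplication by $y_a$ into $-i\partial_{p_a}$. Hence
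\[
\partial_t\widehat\Psi=-iG\widehat\Psi-\sum_a\Phi(O_a)\,\partial_{p_a}\widehat\Psi .
\]
Let $\varrho_t(p)=\|\widehat\Psi_t(p)\|^2$ be the density of the outcome. Where it is nonzero, let $\varphi=\widehat\Psi_t(p)/\|\widehat\Psi_t(p)\|$. Since $G$ and the $\Phi(O_a)$ are Hermitian, we obtain the continuity equation
\begin{equation}\label{eq:cont}
\partial_t\varrho+\nabla\cdot(\varrho\,v)=0,\qquad v(p,t)=\mu\big(\Phi^*(|\varphi\rangle\langle\varphi|)\big),
\end{equation}
where the current $\varrho v=(\langle\widehat\Psi,\Phi(O_a)\widehat\Psi\rangle)_a$ is smooth and rapidly decreasing. No commutation relation between the observables is used.

We first show that $v$ is close to $\CC$ on average. The state $|\varphi\rangle\langle\varphi|$ is within trace norm $2\|(1-\Pi)\varphi\|$ of a state $\sigma$ supported on the range of $\Pi$. The channel $\Phi_0^*$ preserves this support, so $\mu(\Phi_0^*(\sigma))\in\CC$. Together with the dual form of \eqref{eq:filter}, this gives $\dist(v,\CC)\le\eta+2\|(1-\Pi)\varphi\|$. By Cauchy--Schwarz, Plancherel's theorem and Proposition~\ref{prop:leak},
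\begin{equation}\label{eq:vel}
\int\dist(v,\CC)\,\varrho_t\,dp\le9\eta\qquad\text{for all }t.
\end{equation}

Next, let $F(p,t)=\dist(p,t\,\CC)$ for $t\ge0$. Convexity gives $t\,\CC+h\,\CC=(t+h)\,\CC$ for $h\ge0$. Thus, for every vector $u$,
\[
F(p+hu,t+h)\le F(p,t)+h\dist(u,\CC).
\]
The function $\Theta=\min\{1,(F-R)_+/R\}$ is bounded and Lipschitz in $(p,t)$. At every point where it is differentiable, the last inequality implies
\[
\partial_t\Theta+u\cdot\nabla\Theta\le\dist(u,\CC)/R\qquad\text{for all }u.
\]
Multiply \eqref{eq:cont} by $\Theta$, integrate by parts, and use \eqref{eq:vel}:
\[
\int\Theta(p,t_*)\varrho_{t_*}\,dp-\int\Theta(p,0)\varrho_0\,dp
=\int_0^{t_*}\!\!\int(\partial_t\Theta+v\cdot\nabla\Theta)\,\varrho\,dp\,dt
\le\frac{9\eta t_*}{R}=\frac{18\eta}{\delta}.
\]
The integral at time zero is at most $\eta^2$, by \eqref{eq:tails}. Finally, $\Theta(p,t_*)=1$ whenever $F(p,t_*)\ge2R=\delta t_*$.
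\end{proof}

\subsection{Resource estimation}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
A block encoding of $G$ takes $O(1/\Delta)$ calls. By Appendix~\ref{app:filter}, a block encoding of $G_y/2$, controlled on $y$, takes $O(L^{3/2})$ encodings of $G$. Simulating the evolution to error $\eta$ uses it $O(t_*+L)=O(Lw_1w_2/\delta)$ times. The product is the stated number of calls.

By Appendix~\ref{app:errors}, the finite circuit changes the probabilities in question by at most $10\eta$. Proposition~\ref{prop:flow} then bounds the failure probability by $\eta^2+18\eta/\delta+10\eta\le\beta$. Proposition~\ref{prop:leak} bounds the final weight outside $I_\Delta$ by $16\eta^2+10\eta\le\beta$. The remaining gates are accounted for in the appendix.
\end{proof}

\section{Recovery for symmetric and asymmetric tensors}
\subsection{Tensor model}
We use the two models of~\cite{fontana}, with a fixed even order $k=2r\ge4$. Both have a planted string $z\in\{\pm1\}^N$ and a family of allowed $k$-subsets of $[N]$.
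\begin{itemize}
\item \textbf{Symmetric:} there is one block of $N=n$ variables, and all $k$-subsets are allowed.
\item \textbf{Asymmetric:} there are $k$ blocks of $n$ variables, so $N=kn$. A set is allowed if it has one variable in each block.
\end{itemize}
A \emph{factor} $x\in\R^N$ is the unit vector equal to $z/\sqrt n$ on one block and zero elsewhere. Each allowed set $S$ is observed an independent $\mathrm{Poisson}(q)$ number of times, with $q$ chosen to give $m$ observations on average. An observation is $z_S=\prod_{i\in S}z_i$ times an independent sign of mean $\rho$. Let $T_S$ be the sum of the observations of $S$. Then $\E T_S=\rho qz_S$, and
\begin{equation}\label{eq:cgf}
\log\E\,e^{u(T_S-\E T_S)}\le q\,(e^{|u|}-1-|u|)\le qu^2\qquad(|u|\le1).
\end{equation}

Let $a_i=|0\rangle\langle1|$ act on the $i$th of $N$ qubits, and let $a_B=\prod_{i\in B}a_i$. The Kikuchi matrix acts on states of Hamming weight $\ell$:
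\[
\KC=\sum_ST_SA_S,\qquad A_S=\sum_{B\subset S,\ |B|=r}a_B^\dagger\,a_{S\setminus B}.
\]
Its natural energy scale is
\[
\Lambda=\rho m(\ell/n)^r .
\]
For constant $\rho$, the detection thresholds of~\cite{fontana} are $\Theta(\Lambda)$ in both models.

The map $W=\ell^{-1/2}\sum_i|i\rangle\otimes a_i$ is an isometry at weight $\ell$ and a contraction at smaller weights. Applying $W$ and keeping the first register defines the one-particle channel,
\[
\NC(\sigma)_{ij}=\ell^{-1}\Tr(\sigma a_j^\dagger a_i).
\]
Its real part $\gamma(\sigma)$ is positive semidefinite and has trace one. The voting matrix is the off-diagonal part of $2\ell\,\gamma(\sigma)$.

\begin{theorem}\label{thm:rec}
Fix $\kappa,\zeta,\beta\in(0,1/2]$. There is $C=C(k,\kappa)$ such that the following holds in either model. Suppose that $k\le\ell=o(n)$, $m\le n^k$ and
\begin{equation}\label{eq:density}
\rho^2m\ge C\,n\,(n/\ell)^{k/2-1}\log n .
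\end{equation}
We are given a block encoding $U_\KC$ of $\KC/\alpha$, and one copy of a state supported on $\KC\ge\kappa\Lambda$, which may depend arbitrarily on $T$. We are also given a second, independent sample with $\zeta m$ observations on average.

Then every factor can be recovered exactly, up to sign, with probability at least $1-\beta-o(1)$. The algorithm makes $O(n\alpha/\Lambda)$ calls to $U_\KC$. Its other operations are bounded by a polynomial in $n$ and $\alpha/\Lambda$ whose degree is independent of $\ell$.
\end{theorem}

The second sample can be obtained by setting aside a random fraction of the observations. An input with weight $1-o(1)$ above the threshold serves equally well. In the circuit of~\cite{fontana}, $\alpha$ is at most twice the maximum degree of the Kikuchi graph. Each degree, counted with multiplicity, is Poisson with mean $O(\Lambda/\rho)$, and $\Lambda/\rho\ge C\ell\log n$. A Chernoff bound and a union bound give $\alpha=O(\Lambda/\rho)$ with probability $1-o(1)$. The readout then takes $O(n/\rho)$ calls.

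\subsection{Proof of weak recovery}
We have no control over which state is read out, so we need a statement about all states of high energy.

\begin{proposition}\label{prop:overlap}
Let $\nu=\big(\kappa/(4\binom kr)\big)^2$. With probability $1-o(1)$, every state $\sigma$ with $\Tr\sigma\KC\ge\kappa\Lambda/2$ satisfies $x^{\mathsf T}\gamma(\sigma)x\ge\nu$ for every factor $x$.
\end{proposition}
\begin{proof}
The operator $A_S^2$ projects onto the basis states that meet $S$ in exactly $r$ positions. Hence $q\|\sum_SA_S^2\|\le q\binom\ell r\binom Nr=O(\Lambda/\rho)$. For independent Hermitian matrices $X_S$ and $u>0$, the matrix Laplace transform bound~\cite[Thm.~3.6]{tropp} states that
\[
\Pr\Big[\lambda_{\max}\Big(\sum_SX_S\Big)\ge b\Big]\le e^{-ub}\,\Tr\exp\Big(\sum_S\log\E e^{uX_S}\Big).
\]
Apply it to $X_S=\pm(T_S-\E T_S)A_S$ and use \eqref{eq:cgf}. For $0<u\le1$,
\[
\Pr\big[\|\KC-\E\KC\|\ge\kappa\Lambda/8\big]\le2\binom N\ell\exp\big(-u\kappa\Lambda/8+O(u^2\Lambda/\rho)\big).
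\]
Take $u$ to be a small constant multiple of $\rho$. The exponent is then $-\Omega(\rho\Lambda)$, and $\rho\Lambda\ge C\ell\log n$ by \eqref{eq:density}. For large $C$ the probability is $o(1)$. Outside this event, the states in question satisfy $\Tr(\sigma\,\E\KC)\ge3\kappa\Lambda/8$.

For a factor $x$, let $c_x=(\langle x|\otimes1)W$. These operators commute with one another and are contractions at weights up to $\ell$. For a pure state $\varphi$ we have $\|c_x\varphi\|^2=x^{\mathsf T}\gamma(\varphi)x$.

In the asymmetric model, with factors $x_1,\dots,x_k$, summing over the allowed sets gives exactly
\[
\E\KC=\Lambda\sum_{B\subset[k],\ |B|=r}\Big(\prod_{j\in B}c_{x_j}\Big)^{\!\dagger}\prod_{j\notin B}c_{x_j}.
\]
In each term, any given $c_x$ occurs in one of the two products, and can be applied to $\varphi$ first. So the expectation of each term has modulus at most $\|c_x\varphi\|$.

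In the symmetric model, $\E\KC=\rho q\sum z_Bz_{B'}a_B^\dagger a_{B'}$, summed over ordered pairs of disjoint $r$-sets. The sum over all pairs equals $(n\ell)^r(c_x^\dagger)^rc_x^r/(r!)^2$. The intersecting pairs contribute a symmetric matrix whose absolute column sums are at most $\binom\ell r\,r\binom n{r-1}$. Since $q=m/\binom nk$, we have, in operator norm,
\[
\E\KC=\Lambda\binom kr(c_x^\dagger)^rc_x^r+O(\Lambda/n).
\]

In both models, then, every pure state satisfies
\[
\Tr(\sigma\,\E\KC)/\Lambda\le\binom kr\sqrt{x^{\mathsf T}\gamma(\sigma)x}+O(1/n).
\]
Concavity of the square root extends this to mixed states. The left side is at least $3\kappa/8$, which proves the claim for large $n$.
\end{proof}

\begin{proposition}\label{prop:list}
With one copy and $O(n\alpha/\Lambda)$ calls we can compute a list of at most $3/\nu$ unit vectors. With probability at least $1-\beta-o(1)$, each factor $x$ has $|\langle u,x\rangle|\ge\nu/3$ for some $u$ in the list.
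\end{proposition}
\begin{proof}
Apply Corollary~\ref{cor:marg} to the one-particle channel, with
\[
H=\KC/\alpha,\qquad I=[\kappa\Lambda/\alpha,\,1],\qquad \Delta=\kappa\Lambda/(2\alpha),\qquad \delta=\nu/8 .
\]
In the standard basis of Hermitian matrices, each $O_a$ acts on one or two qubits and preserves the weight, so the circuit has polynomial size. Let $\hat\gamma$ be the real part of the output. On success, $\|\hat\gamma-\gamma(\sigma)\|\le\nu/8$ for a state $\sigma$ covered by Proposition~\ref{prop:overlap}.

List an orthonormal set of eigenvectors for the eigenvalues of $\hat\gamma$ that are at least $\nu/2$. By Weyl's inequality, $\gamma(\sigma)$ has at least as many eigenvalues of size at least $3\nu/8$. Its trace is one, so the list has at most $3/\nu$ members; if it is longer, we abort. Let $b$ be the squared norm of the projection of $x$ onto their span. Then $7\nu/8\le x^{\mathsf T}\hat\gamma x\le\nu/2+9b/8$, so $b\ge\nu/3$. Some member therefore has $\langle u,x\rangle^2\ge\nu^2/9$.
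\end{proof}

\subsection{Boosting to exact recovery}
The last step is a round of tensor power iteration, as in~\cite{wem,hastings,fontana}. Like the majority vote of~\cite{sh}, it uses fresh observations.

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Replace each listed vector by its restrictions to the blocks, and set to zero all entries of modulus above $6/(\nu\sqrt n)$. At most $\nu^2n/36$ entries are removed from a vector, and a factor has norm at most $\nu/6$ on them. Thus each factor has inner product at least $\nu/6$ in modulus with a member of the new list.

Fix a block. Consider tuples $(u_1,\dots,u_{k-1})$ from the list; in the asymmetric model, take one vector for each other block. Let $T'$ be the second sample and $q'=\zeta q$ its rate. For $i$ in the block, define
\[
v_i=\frac1{\rho q'n^{(k-1)/2}}\sum_{j_1,\dots,j_{k-1}}T'_{\{i,j_1,\dots,j_{k-1}\}}\prod_h(u_h)_{j_h},
\]
where the sum is over index tuples that complete $i$ to an allowed set. Then $\E v_i=\theta z_i+O(1/n)$. Here $\theta$ is the product of the inner products of the $u_h$ with the factors of their blocks, and the error comes from repeated indices in the symmetric model. Some tuple has $|\theta|\ge\theta_0:=(\nu/6)^{k-1}$.

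Each $T'_S$ has coefficient $O(n/(\rho m))$ in $v_i$, and the sets containing $i$ have total rate $O(m/n)$. By \eqref{eq:cgf} and a Chernoff bound,
\[
\Pr\big[|v_i-\theta z_i|>\theta_0/4\big]\le2\exp\big(-\Omega(\rho^2m/n)\big)=n^{-\omega(1)},
\]
using \eqref{eq:density} and $\ell=o(n)$. With probability $1-o(1)$, no such deviation occurs for any $i$ or any of the $O(1)$ tuples. Fix a coordinate $i_0$ of the block and choose the tuple that maximizes $|v_{i_0}|$. It has $|\theta|\ge\theta_0/2$, so $\mathrm{sign}(v_i)=\mathrm{sign}(\theta)z_i$ throughout the block.
\end{proof}

\section{Lower bounds}
We use the dimension count of Farhi, Goldstone, Gutmann and Sipser~\cite{fggs}. Combining such a count with a weak oracle to obtain the dependence on the accuracy is in the spirit of~\cite{hkot}.

\begin{proposition}\label{prop:count}
Let $z$ be uniform in $\{\pm1\}^n$. Suppose that each unit vector $\psi_z$ is within distance $\xi$ of $\psi'_z$, where $\psi'_z$ is a vector-valued polynomial in $z$ of degree at most $b$. Let a fixed measurement of $\psi_z$ output a unit vector $u\in\R^n$. Then
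\[
\Pr\big[|\langle u,z\rangle|\ge c\sqrt n\big]^{1/2}\le\xi+\Big(2e^{-c^2n/2}\sum_{j\le b}\binom nj\Big)^{1/2}.
\]
In particular, if $c>0$ is constant and the left side exceeds $\xi$ by a constant, then $b=\Omega(n)$.
\end{proposition}
\begin{proof}
Let $\Pi'$ project onto the span of the coefficients of the multilinear form of $\psi'_z$. Its rank is at most $\sum_{j\le b}\binom nj$. Let $M_z$ be the measurement operator of the event $|\langle u,z\rangle|\ge c\sqrt n$. Hoeffding's inequality, applied for each $u$, gives $\E M_z\preceq2e^{-c^2n/2}$. Also $\|M_z^{1/2}\psi_z\|\le\xi+(\Tr M_z\Pi')^{1/2}$. Take the root mean square over $z$.
\end{proof}

\begin{theorem}\label{thm:lb}
Let $\delta\le1/8$, $\Delta\le1/2$, and let $D$ be sufficiently large. Any algorithm for the task of Corollary~\ref{cor:marg} with $\beta=1/3$ makes $\Omega(D/(\delta\Delta))$ calls in the worst case. This holds even when $\NC$ is the identity and the input is a nondegenerate eigenvector with gap $2\Delta$.
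\end{theorem}
\begin{proof}
Let $D=n+1$, $\theta=4\delta$ and $x=(\sqrt{1-\theta^2},\,\theta z/\sqrt n)$. Take $H=2\Delta\,xx^{\mathsf T}$, the input $x$, and $I=\{2\Delta\}$. The only state with energy in $I_\Delta$ is $x$. In a correct output, the last $n$ entries of the first column are within $\delta$ of $\theta\sqrt{1-\theta^2}\,z/\sqrt n$, a vector of length at least $3\delta$. Their normalized real part $u$ has $\langle u,z\rangle\ge\sqrt n/2$.

With Pauli matrices $X$ and $Z$, a block encoding of $H$ is
\[
U_z=X\otimes1+B\otimes xx^{\mathsf T},\qquad B=2\Delta Z+\big(\sqrt{1-4\Delta^2}-1\big)X,\qquad\|B\|\le3\Delta .
\]
Let $U_0$ be the unitary obtained at $\theta=0$. Then $U_z-U_0$ has degree two in $z$ and norm at most $3\Delta\theta=12\delta\Delta$. The same holds for controlled and inverse calls.

Defer all measurements of an algorithm with $Q$ calls, and expand its final state in powers of $U_z-U_0$. Put $b_0=\lceil66Q\delta\Delta\rceil+4$. The terms of order above $b_0$ have total norm at most
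\[
\sum_{j>b_0}\binom Qj(12\delta\Delta)^j\le\sum_{j>b_0}\Big(\frac{12eQ\delta\Delta}{j}\Big)^j\le2^{-b_0}\le\frac1{16}.
\]
The other terms form a polynomial of degree at most $2b_0+1$. Proposition~\ref{prop:count} gives $b_0=\Omega(n)$.
\end{proof}

For the tensor models, write $T_S=z_S\Xi_S$, where the noise $\Xi$ is independent of $z$. Let $D_z$ multiply the basis state of an $\ell$-set $U$ by $z_U$. Call a state \emph{covariant} if it equals $D_z\psi$ for a vector $\psi$ depending only on $\Xi$. The guiding state of~\cite{fontana} is covariant. So is its normalized image under any function of $\KC$, because $D_z\KC D_z$ depends only on $\Xi$.

Call a block encoding \emph{local} if, for fixed $\Xi$, its entries have degree $O(1)$ in $z$. This includes the usual sparse-matrix encodings, which look up one signed tensor entry in superposition.

\begin{theorem}\label{thm:lbtensor}
Let $z$ be uniform in either tensor model, and fix $c>0$. Suppose that an algorithm accesses the tensor only through $P$ covariant states and $Q$ calls to a local block encoding. If it outputs a unit vector $u$ with $|\langle u,z\rangle|\ge c\sqrt N$ with probability at least $c$, then $P\ell+Q=\Omega(n)$.
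\end{theorem}
\begin{proof}
Fix a value of $\Xi$ for which the success probability is at least $c$. With measurements deferred, the final state has degree at most $P\ell+O(Q)$ in $z$. Apply Proposition~\ref{prop:count} with $\xi=0$.
\end{proof}

For constant $\rho$, a random member of the list in Proposition~\ref{prop:list} meets this bound with $P=1$ and $Q=O(n)$. The theorem does not constrain algorithms that go on to process the whole tensor classically.

\section{Conclusion}
A spectral gap is what identifies the state in single-copy tomography. When any state of about the same energy is acceptable, an energy tolerance replaces the gap at essentially the same cost. Recovery by the Kikuchi method is a task of this kind, so the state left by one successful detection run is enough to find the spike. We have not optimized constants, and we make no claim of a saving at the instance sizes costed in~\cite{fontana}. Two questions remain open here: whether the factor $\mathrm{polylog}(1/\delta)$ can be removed, and whether $O(n)$ calls suffice for recovery with only $\tilde O(n)$ additional qubits.

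\appendix
\section{Appendix: Circuit construction}
Here ``polynomial'' refers to the parameters listed in Theorem~\ref{thm:main}.

\subsection{Block encoding of the coupled Hamiltonian}\label{app:filter}
In the definition of $\Phi_0$, replace $s$ by $0$ when $|s|>\tau\sqrt{2\ln(16/\eta)}$, an event of probability at most $\eta/8$. Round $s$ to a multiple of $\eta/4$. Then replace $e^{-isG}$ by a block-encoded contraction $A_s$ within $\eta/8$ of it. Each of these three changes moves the image of $X$ by at most $\eta\|X\|/4$, which proves \eqref{eq:filter}.

Each $A_s$ uses $O(\tau\sqrt L+L)=O(L^{3/2})$ encodings of $G$. These uses are shared between the values of $s$, by controlling the intervening gates on a register that holds $s$ in superposition.

A linear combination of the encodings of the $O_a$, controlled on the finite pointer described below, encodes $J(y)$ with a polynomial normalization. Amplification removes the normalization, to any inverse polynomial error, whenever $\|J(y)\|\le1/32$. This step makes no call to $U_H$. Taking the product $A_s^\dagger J(y)A_s$, averaging over $s$, and averaging with $G$ gives a block encoding of $G_y/2$ for all such $y$.

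\subsection{A finite pointer}\label{app:pointer}
Fix a spacing $h>0$. Draw a classical offset $b\in[0,h)^d$ with density $Z(b)=\sum_{y\in b+h\mathbb Z^d}\phi(y)^2$, which is a Gaussian reduced modulo $h$. Prepare the product state
\[
Z(b)^{-1/2}\sum_{y\in b+h\mathbb Z^d}\phi(y)\,|y\rangle
\]
and apply the controlled evolution. Measure with the operators $(h/2\pi)^d|e_p\rangle\langle e_p|\,dp$, where $\langle e_p|=\sum_ye^{ip\cdot y}\langle y|$ and $p\in[-\pi/h,\pi/h)^d$. By Parseval's identity in the variable $b$, the outcome has density
\[
\Big(\frac h{2\pi}\Big)^d\int_{[0,h)^d}\Big\|\sum_{y\in b+h\mathbb Z^d}e^{ip\cdot y}\Psi_{t_*}(y)\Big\|^2db
=\sum_{j\in\mathbb Z^d}\big\|\widehat\Psi_{t_*}(p+2\pi j/h)\big\|^2 .
\]
This is exactly the law of the ideal outcome reduced modulo $2\pi/h$. The averaged final state of the system is also the same as in the ideal procedure.

The ideal outcome satisfies $(\E p_a^2)^{1/2}=\|\partial_{y_a}\Psi_{t_*}\|_{L^2}\le1/(2\epsilon)+t_*$. Choose $h$ so that
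\[
d\,\big(1/(2\epsilon)+t_*\big)^2(h/\pi)^2=\eta .
\]
By Chebyshev's inequality, the reduction changes the outcome with probability at most $\eta$.

Keep only the grid points with $|y_a|\le\epsilon\sqrt{2\ln(2d/\eta^2)}$ for all $a$. On average over $b$, this discards squared norm at most $\eta^2$. Each coordinate now fits in a register of polynomial dimension $K$, so it can be prepared with polynomially many gates. To measure it, draw $p_0$ uniformly from $[0,2\pi/(Kh))$, apply the phase $e^{ip_0y_a}$, and measure in the Fourier basis of order $K$. Outcome $j$ gives $p_a=p_0+2\pi j/(Kh)$ modulo $2\pi/h$. The pointer occupies $O(d\log K)$ qubits.

\subsection{Total error}\label{app:errors}
The circuit differs from the procedure of Section~\ref{sec:alg} in five ways:
\begin{itemize}
\item the outcome is reduced modulo $2\pi/h$;
\item the grid is truncated;
\item the evolution is unspecified when $\|J(y)\|>1/32$, which has weight at most $\eta^2$ by \eqref{eq:tails};
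\item the Hamiltonian simulation has error at most $\eta$;
\item amplification, rotation angles and classical random numbers have finite precision.
\end{itemize}
The last error can be made smaller than $\eta$ with polynomially many gates and no further calls to $U_H$. Each item changes any outcome probability by at most $2\eta$, so the total change is at most $10\eta$.

\end{document}
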